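# BEYOND INPUT PERTURBATION: PRIVATE NEAREST NEIGHBORS AND CLUSTERING FROM PAIRWISE DISTANCES WITH POLYLOGARITHMIC ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under $\rho$-distance differential privacy (DP), releasing an $n$-point distance matrix costs additive error about $\rho\sqrt n/\varepsilon$ per entry. We show that a constant multiplicative slack removes this polynomial cost from the main tasks for which the matrix is used. Our first result is a polynomial-time, pure $\varepsilon$-DP algorithm that publishes, for every point, a nearest neighbor from a candidate set of that point's choice, together with the distance. In every metric space, it has stretch $3+\gamma$ and additive error $\mathrm{polylog}(n)\,\rho/\varepsilon$. The constant 3 is optimal: at stretch $3-\gamma$ the error must be polynomial in $n$, even under approximate DP. Our second result is a single private metric from which post-processing yields constant-factor minimum spanning trees, single-linkage merge heights, and $(k,z)$-clusterings for all $k$ and $z$, with polylogarithmic additive error per point. This determines the additive error of constant-factor private $k$-clustering from pairwise distances up to logarithms, and attains it in polynomial time. We also prove that no post-processing of Gaussian input perturbation can do so.

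## 1 INTRODUCTION

Strings, shapes and network nodes often come with distances but no useful coordinates. Anonymous (2027) studied private computation on such data, adapting the distance-based privacy of Epasto et al. (2023). That paper adds Gaussian noise of order $\rho\sqrt n/\varepsilon$ to every distance and proves this nearly optimal for purely additive metric release. It then reuses the noisy matrix for spanning trees and clustering.

For clustering, large gaps remain. The lower bound for $(k,z)$-clustering is $\Omega_z(n(\rho\log k/\varepsilon)^z)$. The upper bounds from input perturbation exceed it by about $\sqrt k$ for $k$-median and $k$ for $k$-means, and they need exponential time. Polynomial time costs a further power of $n/k$. An exponential mechanism matches the $k$-median lower bound, also in exponential time. The paper asks for tight bounds and for mechanisms other than input perturbation.

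The obstacle is a *hub*, that is, a point whose distances to many other points all matter. Cluster centers are hubs, and the lower bounds of Anonymous (2027) for metric release and spanning trees are built from one or two hubs. Given coordinates, one can perturb a hub's location once and then use it freely. A distance matrix offers no such operation. We give a substitute that works in every metric space.

**Privacy model.** Let $V=[n]$, and let $\mathcal M_n$ be the set of pseudometrics on $V$.

**Definition 1.1** (Anonymous, 2027)**.** Two matrices $D,D'\in\mathcal M_n$ are *$\rho$-neighbors through $i$* if they differ only in row and column $i$, and there by at most $\rho$ per entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors and all events $E$. It is $\varepsilon$-DP, or pure, if $\delta=0$.

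The whole output is public, including the neighbor or cluster assigned to each point.

**Our contributions.** We first find the exact stretch at which hubs stop being expensive.

**Result 1** (Informal version of Theorems 1 and 2)**.** Let each point $x$ have a public candidate set $S_x$, and fix $\gamma>0$. A polynomial-time $\varepsilon$-DP algorithm returns, for all $x$ at once, a point $\pi(x)\in S_x$ and a number $\hat d_x$ with
$$D(x,\pi(x))\le \hat d_x\le(3+\gamma)D(x,S_x)+\widetilde O(\rho/\varepsilon).$$
At stretch $3-\gamma$, the additive error must be $\Omega(\rho n/\varepsilon)$ under pure DP and $\widetilde\Omega(\rho\sqrt n/\varepsilon)$ under approximate DP.

Special cases include all distances from one source and the Voronoi partition of any public set of centers.

**Application to downstream tasks.** Polylogarithmically many calls per point to this algorithm and a close variant produce one reusable matrix.

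**Result 2** (Informal version of Theorems 3 and 4)**.** A polynomial-time $\varepsilon$-DP algorithm releases a metric $\widehat D$ whose post-processing gives the last five rows of Table 1 simultaneously, for all $k$ and $z$. In contrast, every post-processing of Gaussian input perturbation has additive error $\Omega_z(n(\rho\sqrt k/\varepsilon)^z)$ for $(k,z)$-clustering, whatever its multiplicative factor.

| Problem | Input perturbation, $(\varepsilon,\delta)$-DP | This paper, pure DP, polynomial time | Additive lower bound |
|---|---|---|---|
| Nearest neighbors | $(1,\widetilde O(\sqrt n))$ | $(3+\gamma,\widetilde O(1))$ | $\widetilde\Omega(\sqrt n)$ at factor $3-\gamma$ |
| Minimum spanning tree | $(1,\widetilde O(n^{3/2}))$ | $(16,\widetilde O(n))$ | — |
| Single-linkage heights | $(1,\widetilde O(\sqrt n))$ | $(16,\widetilde O(1))$ | — |
| $k$-median | $(O_\eta(1),\widetilde O(n^{1+\eta}k^{1/2-\eta}))$ | $(O(1),\widetilde O(n))$ | $\Omega(n\log k)$ |
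| $k$-means | $(16,\widetilde O(nk))$, exponential time | $(O(1),\widetilde O(n))$ | $\Omega(n\log^2k)$ |
| $k$-center | — | $(O(1),\widetilde O(1))$ | — |

Table 1: Pairs (multiplicative factor, additive error), in units where $\rho/\varepsilon=1$. The second column and the clustering lower bounds come from Anonymous (2027). Its $k$-median entry is the recursive polynomial-time algorithm of that paper. No error bound depends on the diameter.

Related work and the origins of our tools are discussed in Appendix A.

## 2 PRELIMINARIES

Throughout, $n\ge2$, $0<\varepsilon\le1$, $0<\beta\le1/2$, and $\ell=\lceil\log_2(n/\beta)\rceil$. We write $B(c,r)$ for a closed ball and $e_i$ for a standard basis vector. Running times count real arithmetic operations and samples. "Polynomial time" means polynomial, on the success event, in $n$, $\ell$, $1/\gamma$ and $\log(2+\varepsilon\|D\|_\infty/\rho)$. An algorithm that aborts halts with a default output.

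Our algorithms read $D$ only through noisy threshold tests.

**Definition 2.1** (Tests and loads)**.** A *test* is a function $q:\mathcal M_n\to\mathbb R$ with a *charge* $\chi\in\mathbb R^n_{\ge0}$, such that $|q(D)-q(D')|\le\rho\chi_i$ for all neighbors through $i$.

Given a budget $L$, draw $\tau_1,\dots,\tau_n\sim\mathrm{Lap}(2\rho/\varepsilon)$ and $\nu_1,\nu_2,\ldots\sim\mathrm{Lap}(4\rho L/\varepsilon)$ independently. The $t$-th test is answered *yes* if $q(D)+\langle\chi,\tau\rangle+\nu_t\ge0$. Its *noise* is $|\langle\chi,\tau\rangle+\nu_t|$. The *load* of point $i$ is the sum of $\chi_i$ over the tests answered yes.

The next lemma is a weighted form of the sparse vector technique with individual charging (Kaplan et al., 2021; Dhulipala et al., 2023).

**Lemma 2.1.** *Suppose an algorithm chooses tests using only its coins and earlier answers. Suppose also that, for all coins and answers, every test has $\|\chi\|_1\le L$ and every load stays at most $L$. Then the coins and answers together are $\varepsilon$-DP. Moreover, on an event of probability at least $1-\beta/2$ that depends only on $(\tau,\nu)$, the $t$-th test has noise $O(L(\ell+\log t)\rho/\varepsilon)$ for every $t$.*

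*Proof.* Fix the coins, a sequence of answers, and neighbors $D,D'$ through $i$. Passing from $(D,\tau)$ to $(D',\tau-\rho e_i)$ lowers each value $q+\langle\chi,\tau\rangle$ by an amount in $[0,2\rho\chi_i]$. Thus each no stays at least as likely, and each yes loses a factor of at most $e^{\varepsilon\chi_i/(2L)}$. These factors multiply to at most $e^{\varepsilon/2}$. The density of $\tau$ changes by a factor of at most $e^{\varepsilon/2}$. Integrating over $\tau$ proves privacy.

The noise is at most $L\|\tau\|_\infty+|\nu_t|$, so Laplace tails and a union bound give the second claim. □

## 3 PRIVATE NEAREST NEIGHBORS

### 3.1 Upper Bound

**Theorem 1.** *Let $0<\gamma\le1$, and let $S_x\subseteq V$ be public nonempty sets for $x\in V$. A polynomial-time $\varepsilon$-DP algorithm outputs points $\pi(x)\in S_x$ and numbers $\hat d_x$ such that, with probability at least $1-\beta$, every $x$ satisfies*
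$$D(x,\pi(x))\le\hat d_x\le(3+\gamma)D(x,S_x)+O\!\left(\frac{\ell^8\rho}{\gamma^4\varepsilon}\right).$$

**High-level overview.** We want to separate the points within $r$ of a hub $c$ from the points beyond $3r$, while charging $c$ very little. A few neighbors of $c$ can take over its tests, recruit twice as many helpers, and so on. Done naively, each generation drifts further from $c$, and there are $\log n$ generations.

We prevent the drift by sampling all generations together. Each level prefers samples that agree with the previous level and that the next level gets wrong. Because distances are symmetric, these preferences form a zero-sum game on a path. Its payoffs telescope, so the last and largest level is nearly as accurate as the first.

#### 3.1.1 Replacing a hub by a large sample

Set
$$\eta=\tfrac1{100},\qquad \Lambda=200\ell^2,\qquad \xi=\tfrac1{600\ell},\qquad \eta_j=\eta2^{-j},\qquad n_j=\Lambda/\eta_j,\qquad m_j=4n_j .$$
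Fix a center $c$, a radius $r\ge0$ and a margin $h>0$. Let $\mathrm{cl}(\cdot)$ clip a number to $[0,1]$. For ordered pairs of points $\omega=(x,y)$ and $\alpha=(x',y')$, define
$$\varphi(x,y)=\mathrm{cl}\Big(\frac{D(x,y)-2r-4h}{h}\Big),\qquad 
\psi(\omega)=\mathrm{cl}\Big(\frac{\max\{D(x,c)-r-h,\ 3r+8h-D(y,c)\}}{h}\Big),$$
$$K(\omega,\alpha)=\tfrac13\Big(\varphi(x,x')+\big(1-\varphi(y,x')\big)+\big(1-\varphi(x,y')\big)\Big).$$
The kernel $K$ is symmetric and takes values in $[0,1]$. Call $\omega$ *good* if $\psi(\omega)=0$, so that its first point is near $c$ and its second is far from $c$. We have
$$\psi(\omega)<1\ \text{ and }\ \psi(\alpha)<1\quad\Longrightarrow\quad K(\omega,\alpha)=0.\tag{1}$$
Indeed, $x,x'$ are then within $r+2h$ of $c$, while $y,y'$ are beyond $3r+7h$. Hence $D(x,x')\le2r+4h$, and both $D(y,x')$ and $D(x,y')$ are at least $2r+5h$.

**Algorithm 1.** `Sieve`$(c,r,W,J)$
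**Input:** a public set $W$ with $|W|>m_J$, and a number of levels $J\ge1$.
**Output:** a set $X\subseteq W$ with $|X|<m_J$, and a rule that accepts or rejects points of $W\setminus X$.

1. Set $Y=W$, $A_1=\dots=A_J=\emptyset$ and $N=n_1+\dots+n_J$. In terms of the current sets $A_j$, define
$$\Phi_0=3\Lambda\psi,\qquad \Phi_j=\eta_j\sum_{\alpha\in A_j}K(\cdot,\alpha),\qquad \Phi_{J+1}=0,\qquad s_j=\Phi_{j+1}-\Phi_{j-1}\quad(1\le j\le J).$$
2. Repeat the following $N$ times.
   - Pick level $j$ with probability $n_j/N$. Abort if $|A_j|=2n_j$.
   - Draw independent standard Gumbel variables $G_\omega$ for $\omega\in Y^2$.
   - For $i=0,1,\dots,5\Lambda/\xi+1$, put $\theta=\max_\omega G_\omega+2\Lambda-i\xi$, and test $h(s_j(\omega)+G_\omega-\theta)$ for each $\omega\in Y^2$.
   - At the first yes, end this scan, add $\omega$ to $A_j$, and remove its points from $Y$. Abort if there is no yes.
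3. Abort if $|A_J|<n_J/2$. Otherwise set $X=W\setminus Y$.
4. Test $r+h/2-D(u,c)$ for $u\in Y$ until the first yes. If there is none, the rule rejects everything.
5. Otherwise, test $D(u,c)-3r-8.5h$ for $u\in Y$ until the first yes. If there is none, the rule accepts everything.
6. Otherwise, let $f(u)=|A_J|^{-1}\sum_{(x',y')\in A_J}\varphi(u,x')$. The rule, when applied to $u$, runs the test $h(1/2-f(u))$ and accepts on a yes.

Note that $|X|\le2N<m_J$ and $J\le\ell$.

**Lemma 3.1.** *Fix $(\tau,\nu)$ so that every test has noise at most $\xi h$. Except with probability $2e^{-2\ell^2}$ over its coins, Algorithm 1 does not abort, and its rule accepts every $u\in W\setminus X$ with $D(u,c)\le r$ and rejects every $u\in W\setminus X$ with $D(u,c)>3r+9h$.*

*Proof.* **The law of one draw.** Let $Z_j=\sum_{\omega\in Y^2}e^{s_j(\omega)}$ and $\mu_j(\omega)=e^{s_j(\omega)}/Z_j$. All scores lie in $[-3\Lambda,2\Lambda]$, so each scan produces a yes.

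If this happens at threshold $\theta$, the chosen pair has $s_j+G\ge\theta-\xi$. Every pair has $s_j+G\le\theta+2\xi$, by the preceding no answers or by the choice of the first threshold. So the chosen pair is within $3\xi$ of the maximum. By the Gumbel-max identity, $\omega$ beats all other pairs by more than $3\xi$ with probability
$$\frac{e^{-3\xi}\mu_j(\omega)}{e^{-3\xi}\mu_j(\omega)+1-\mu_j(\omega)}\ge e^{-3\xi}\mu_j(\omega).$$
Given the past and the level, the chosen pair is therefore within total variation distance $3\xi$ of $\mu_j$.

**The potential.** Let $\Pi=\prod_{j=1}^JZ_j$, and set $\Pi=0$ after an abort. Initially $\Pi\le n^{2J}\le e^{\eta\Lambda}$. Extend $K$ bilinearly to measures, and put $\mu_0=\mu_{J+1}=0$.

Adding $\alpha$ to $A_j$ raises $s_{j-1}$ and lowers $s_{j+1}$ by $\eta_jK(\cdot,\alpha)$. Shrinking $Y$ can only decrease $\Pi$. So $\Pi$ is multiplied by at most
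$$\mathbb E_{\omega\sim\mu_{j-1},\,\omega'\sim\mu_{j+1}}\,e^{\eta_j(K(\omega,\alpha)-K(\omega',\alpha))}\le1+\eta_j\big(K(\mu_{j-1},\alpha)-K(\mu_{j+1},\alpha)\big)+\eta_j^2 .$$
Here $\omega$ and $\omega'$ are independent, terms for levels $0$ and $J+1$ are omitted, and we used $e^u\le1+u+u^2$ for $|u|\le1$.

Now average over $\alpha$ and $j$. Since $(n_j/N)\eta_j=\Lambda/N$ for every $j$, the expected multiplier is at most
$$1+\frac\Lambda N\sum_{j=1}^J\Big(K(\mu_{j-1},\mu_j)-K(\mu_{j+1},\mu_j)+6\xi+\eta_j\Big)\le1+\frac{2\eta\Lambda}N .$$
The kernel terms cancel because $K$ is symmetric. For the remaining terms, $6\xi J\le\eta$ and $\sum_j\eta_j\le\eta$.

After $N$ draws, $\mathbb E\,\Pi\le e^{3\eta\Lambda}$. By Markov's inequality, except with probability $e^{-\eta\Lambda}=e^{-2\ell^2}$, every pair $\omega$ in the final $Y^2$ satisfies
$$\Phi_J(\omega)-\Phi_1(\omega)-\Phi_0(\omega)=\sum_{j=1}^Js_j(\omega)\le\ln\Pi\le4\eta\Lambda.\tag{2}$$

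**The first level.** A good pair has $s_1\ge0$, and a pair with $\psi=1$ has $s_1\le-\Lambda$. The difference of two independent Gumbel variables exceeds $t$ with probability at most $e^{-t}$. Hence, except with probability $n^3e^{-\Lambda+3\xi}$, every level-1 draw made while $Y^2$ contains a good pair has $\psi<1$.

By Chernoff bounds on the level counts, an abort has probability at most $(J+1)e^{-n_1/8}$. These two probabilities sum to less than $e^{-2\ell^2}$.

**The rule.** Assume that none of these events occurs, and let $\omega=(x,y)$ be a good pair in the final $Y^2$. It was present throughout, so (1) gives $\Phi_1(\omega)=0$. Also $\Phi_0(\omega)=0$. Since $\eta_J|A_J|\ge\Lambda/2$, inequality (2) shows that $K(\omega,\cdot)$ has average at most $8\eta$ on $A_J$. Therefore
$$f(x)+(1-f(y))\le24\eta=0.24.\tag{3}$$

If the rule comes from Step 4, no point of $Y$ is within $r$ of $c$. If it comes from Step 5, all points of $Y$ are within $3r+9h$. In both cases the rule is correct.

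Otherwise these two steps found a good pair $(x_0,y_0)\in Y^2$. If $D(u,c)\le r$, then $(u,y_0)$ is good, and (3) gives $f(u)\le0.24$. If $D(u,c)>3r+9h$, then $(x_0,u)$ is good, and $f(u)\ge0.76$. Step 6 answers correctly in both cases. □

#### 3.1.2 Reporting a ball

The sieve leaves $X$ unclassified, and its total charge grows with $m_J$. We double $m_J$ while the output pays for it, and then halve it to classify the leftover points.

**Algorithm 2.** `Ball`$(c,r,W)$
**Output:** a set $T\subseteq W$.

1. Test $r+h/2-D(u,c)$ for $u\in W$ until the first yes. If there is none, return $\emptyset$. Otherwise move that point from $W$ to $T$.
2. For $J=1,2,\dots$, do the following, and let $J^*$ be the value at which the loop stops.
   - Stop if $|W|\le m_J$.
   - Run `Sieve`$(c,r,W,J)$. Apply its rule to the points of $W\setminus X$ until $m_J$ are accepted or all are examined. Move the accepted points from $W$ to $T$.
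   - If fewer than $m_J$ were accepted, set $W\leftarrow X$ and stop.
3. For $J=J^*-1,\dots,1$: if $|W|>m_J$, run `Sieve`$(c,r,W,J)$, add all accepted points of $W\setminus X$ to $T$, and set $W\leftarrow X$.
4. Apply the test of Step 1 to every $u\in W$, adding $u$ to $T$ on a yes. Return $T$.

A call is *nonempty* if it gets a yes in Step 1.

**Lemma 3.2.** *There is a number $Q=O(\ell^5)$ such that the following hold for all coins and answers.*

- *A call runs at most $2\ell$ sieves and $2^{O(\ell)}$ tests, each with $\|\chi\|_1\le Q$.*
- *An empty call adds no load.*
- *A nonempty call adds load only to $W\cup\{c\}$. It adds at most $Q$ per point and at most $Q|T|$ in total.*

*If every test has noise at most $\xi h$ and every sieve succeeds, then $W\cap B(c,r)\subseteq T\subseteq B(c,3r+9h)$.*

*Proof.* A point is accepted or discarded only by a sieve rule or a direct test, so the inclusions follow from Lemma 3.1. The numbers of sieves and tests are clear from the loops.

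For the charges, write $e_\omega=e_x+e_y$ when $\omega=(x,y)$. The functions $hK(\omega,\alpha)$ and $h\psi(\omega)$ admit charges $e_\omega+e_\alpha$ and $e_\omega+e_c$. Thus a scan test at level $j$ admits the charge
$$5\Lambda e_\omega+\sum_{i\in\{j-1,j+1\}\cap[J]}\eta_i\sum_{\alpha\in A_i}e_\alpha+3\Lambda\,\mathbf 1\{j=1\}\,e_c,$$
whose $\ell_1$-norm is $O(\Lambda)$.

Each draw has exactly one yes. A point drawn at level $i$ receives at most $10\Lambda$ from its own draw. It then receives at most $2\eta_i$ from each of at most $5n_i$ draws at adjacent levels, for another $10\Lambda$. In its role as center, $c$ receives at most $6\Lambda n_1=O(\Lambda^2)$ from the draws of one sieve.

Iteration $J$ of Step 3 begins with $|W|\le m_{J+1}$. So every sieve rule accepts at most $2m_J=8n_J$ points. An acceptance charges at most 1 to the accepted point and at most $2/n_J$ to each point of $X$. The direct tests have charge $e_u+e_c$, and they produce at most $1+4\ell+m_1$ yes answers in the whole call. Each point therefore receives $O(\ell\Lambda^2)$.

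The sets $X$ have total size at most $4m_{J^*}$. If $J^*\ge2$, iteration $J^*-1$ of Step 2 accepted $m_{J^*}/2$ points, so in all cases $m_{J^*}\le m_1+2|T|$. The total load added is $O(\Lambda m_{J^*}+|T|+\ell\Lambda^2)=O(\ell\Lambda^2|T|)$. □

#### 3.1.3 Reporting many balls

A point may be drawn as a helper by many calls that do not return it. We set such points aside and treat them later.

A *sweep of multiplicity $b$* starts with a public *pool* $U$. It makes adaptively chosen calls `Ball`$(c,r,W)$, with $W$ contained in the current pool. Whatever the outputs, no point may be the center of more than $b$ nonempty calls. All calls share one instance of Definition 2.1, with $L=(b+3)Q$. After each call, $T$ leaves the pool, and every remaining pool point with load above $2Q$ is *evicted*.

**Lemma 3.3.** *A sweep is $\varepsilon$-DP and evicts at most $|U|/2$ points. With suitable public margins $h$, with probability at least $1-\beta$, its $t$-th call satisfies*
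$$W\cap B(c,r)\subseteq T\subseteq B(c,3r+\Delta_t),\qquad\Delta_t=O\big(b\,\ell^6(\ell+\log t)\rho/\varepsilon\big),$$
*for every $t$.*

*Proof.* A point has load at most $3Q$ after the last call during which it is in the pool. Outside the pool it receives at most $bQ$, as a center. So Lemma 2.1 applies and gives privacy.

The outputs $T$ are disjoint subsets of $U$, so the total load is at most $Q|U|$. Hence at most $|U|/2$ points have load above $2Q$.

The tests of the $t$-th call have index at most $t\,2^{O(\ell)}$. Choose its margin $h$ to be $1/\xi$ times the noise bound of Lemma 2.1 at that index, and let $\Delta_t=9h$. There are at most $n$ nonempty calls, hence at most $2n\ell$ sieves. The failure probability is at most $\beta/2+4n\ell e^{-2\ell^2}\le\beta$. □

*Proof of Theorem 1.* We run at most $\ell$ sweeps, each with privacy parameter $\varepsilon/\ell$ and failure probability $\beta/\ell$. The first pool is $V$. Each later pool consists of the points evicted in the previous sweep, so the pool sizes at least halve. Privacy follows by composition.

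Let $g$ be the least integer with $(1+\gamma)^g\ge8/\gamma$, so that $g=O(\gamma^{-2})$. For a large constant $C$, put
$$r_0=Cg\gamma^{-2}\ell^8\rho/\varepsilon,\qquad r_i=(1+\gamma)^ir_0 .$$
A sweep proceeds in stages $i=0,1,\dots$ until its pool is empty. In stage $i$, for each $c\in V$, it calls
$$\texttt{Ball}\big(p_i(c),\ (1+\gamma)r_i,\ \{x\text{ in the pool}:c\in S_x\}\big).$$
Each returned point $x$ is *assigned* to $c$: we set $\pi(x)=c$ and $\hat d_x=(3+5\gamma)r_i$.

The *proxy* $p_i(c)$ is defined as follows. Take the latest stage $i'\le i-g$ of this sweep in which some point was assigned to $c$, and let $p_i(c)$ be the least-indexed such point. If there is no such stage, let $p_i(c)=c$.

If the call for $c$ in stage $i$ is nonempty, its proxy is permanently replaced by stage $i+g$. A point serves as a proxy at most twice: initially for itself, and later for the point to which it is assigned. So the multiplicity is at most $2g$.

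Calls in stage $i$ have index $t\le n(i+1)$, and $r_i\ge\gamma(i+1)r_0$. The choice of $r_0$ therefore gives $\Delta_t\le\gamma r_i$.

We claim that $D(c,p_i(c))\le\gamma r_i$, and that each $x$ assigned to $c$ in stage $i$ has $D(x,c)\le(3+5\gamma)r_i$. Both follow by induction on $i$. The second statement at stage $i'\le i-g$ gives $D(c,p_i(c))\le8r_{i'}\le\gamma r_i$. Lemma 3.3 then gives $D(x,c)\le3(1+\gamma)r_i+2\gamma r_i$.

Finally, a point $x$ assigned in stage $i\ge1$ stayed in the pool throughout stage $i-1$. So $D(x,p_{i-1}(c))>(1+\gamma)r_{i-1}$ for every $c\in S_x$, and hence $D(x,S_x)>r_{i-1}$. In all cases,
$$\hat d_x\le(3+5\gamma)(1+\gamma)D(x,S_x)+8r_0.$$
Replacing $\gamma$ by $\gamma/13$ completes the proof. □

The same sweeps construct nets.

**Lemma 3.4** (Private nets)**.** *Given public sets $F_0,U\subseteq V$ and a radius $R\ge0$, a polynomial-time $\varepsilon$-DP algorithm extends $F_0$ by points of $U$ to a set $F$. With probability at least $1-\beta$, each new point is more than $R$ from all other points of $F$, and every point of $U$ is within $3R+O(\ell^8\rho/\varepsilon)$ of $F$.*

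*Proof.* Run at most $\ell$ sweeps as above, starting from pool $U$ and $F=F_0$. In each sweep, first call `Ball`$(c,R,\text{pool})$ for every $c$ already in $F$. Then, while the pool is nonempty, move one of its points $c$ to $F$ and call `Ball`$(c,R,\text{pool})$. The multiplicity is 1.

A new center was not returned by the call of any earlier center, which gives the separation. Every other point of $U$ is eventually returned by some call, which gives the covering. □

### 3.2 Lower Bound

The stretch in Theorem 1 cannot be taken below 3, even with two candidates and no distance estimates.

**Theorem 2.** *Let $n$ be sufficiently large, let $0<\gamma\le1$, and let $S_x=\{p,q\}$ for all $x$, where $p\ne q$. Suppose an $(\varepsilon,\delta)$-DP algorithm, on every input and with probability at least $2/3$, outputs $\pi$ with $D(x,\pi(x))\le(3-\gamma)D(x,S_x)+A$ for all $x$. Then:*

1. *If $\delta=0$, then $A=\Omega(\gamma\rho n/\varepsilon)$.*
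2. *If $\delta\le\varepsilon/n$, then $A=\Omega(\gamma\rho\sqrt{n/\log n}/\varepsilon)$.*

The proof is in Appendix B.

## 4 A REUSABLE PRIVATE METRIC

Let $\mathrm{MST}(D)$ be the weight of a minimum spanning tree. Let $u_D(x,y)$ be the single-linkage merge height, that is, the minimum over $x$–$y$ paths of the longest step. For $z\in[1,\infty]$, let
$$\mathrm{opt}_{k,z}(D)=\min_{C\subseteq V,\ 1\le|C|\le k}\big\|(D(x,C))_{x\in V}\big\|_z .$$
For finite $z$, a partition $\mathcal P$ has cost $F_z(\mathcal P,D)=\sum_{P\in\mathcal P}\min_{c\in P}\sum_{x\in P}D(x,c)^z$. The optimum over $k$-partitions is $\mathrm{OPT}_{k,z}(D)=\mathrm{opt}_{k,z}(D)^z$.

**Theorem 3.** *There are an absolute constant $C_0$, a number $a=O(\ell^{11}\rho/\varepsilon)$, and a polynomial-time $\varepsilon$-DP algorithm that outputs a metric $\widehat D$ such that, with probability at least $1-\beta$:*

1. *$\widehat D\ge D$ entrywise.*
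2. *$u_{\widehat D}\le16(u_D+a)$ entrywise, and $\mathrm{MST}(\widehat D)\le16(\mathrm{MST}(D)+na)$.*
3. *$\mathrm{opt}_{k,z}(\widehat D)\le C_0\big(\mathrm{opt}_{k,z}(D)+an^{1/z}\big)$ for all $k\in[n]$ and all $z\in[1,\infty]$.*

By part 1, a solution's true cost is at most its cost in $\widehat D$. We can therefore run any nonprivate constant-factor algorithm on $\widehat D$, such as that of Chakrabarty & Swamy (2019), which handles every $\ell_z$-norm. This gives, in polynomial time, a $k$-partition with
$$F_z(\widehat{\mathcal P},D)\le O(1)^z\big(\mathrm{OPT}_{k,z}(D)+na^z\big).$$

For fixed $z$, this is tight up to logarithms. Theorem 6 of Anonymous (2027) gives expected additive error $\Omega_z(n(\rho\log k/\varepsilon)^z)$ at any multiplicative factor, for sufficiently large $k\le n/8$ and $\delta\le\varepsilon/(100\sqrt k)$. Its instances have diameter $O(\rho\log k/\varepsilon)$, so it also applies to guarantees with a small constant failure probability.

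We now set up the release and prove privacy and part 1. Sections 5 and 6 prove parts 2 and 3.

**Two primitives.** The release calls Theorem 1 (with $\gamma=1$) and Lemma 3.4 on public ground sets $V'\subseteq V$. A call reads only the submatrix on $V'$. Whatever the outputs, each point will lie in at most $H=O(\ell^3)$ ground sets. Give each call privacy parameter $\varepsilon/H$ and failure probability $\beta/(2nH)$.

For neighbors through $i$ and a fixed transcript, only the calls containing $i$ affect the likelihood ratio. So the release is $\varepsilon$-DP.

Let $a=O(\ell^{11}\rho/\varepsilon)$ bound the additive error of every call, and assume that all calls succeed. Define the metric $d(x,y)=D(x,y)+a$ for $x\ne y$. In terms of $d$, the guarantees become purely multiplicative.

- **Query.** Each $x$ obtains $\pi(x)\in S_x$ and a length in $[\,d(x,\pi(x)),\,4d(x,S_x)\,]$. The length is $\hat d_x+a$ if $x\notin S_x$. If $x\in S_x$, we use $\pi(x)=x$ and length 0. A point with nothing to ask takes $S_x=\{x\}$.
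- **Net.** A set is extended with separation more than $R$ and covering radius $5R$. For $R\ge a$ this is Lemma 3.4. For $R<a$ we add all of $U$.

Every query *records* the edges $\{x,\pi(x)\}$ with their lengths. The output $\widehat D$ is the shortest-path metric of all recorded edges. Thus $\widehat D\ge d\ge D$, which is part 1. From now on, balls are taken in $d$.

**Removing the diameter.** We begin with a crude approximation of the whole metric.

**Lemma 4.1.** *Using $O(\ell)$ queries, one can record edges whose shortest-path metric $\tilde d$ satisfies $d\le\tilde d\le Md$, where $M=n^{O(1)}$ is a public power of two with $M\ge4n^2$.*

*Proof.* Start with $U=V$. While $|U|\ge2$, let each $x\in U$ query $U\setminus\{x\}$. Every subgraph of the resulting graph has at most as many edges as vertices, so we can 3-color it greedily. Delete a largest color class from $U$. There are $O(\log n)$ iterations.

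In one iteration, each deleted $x$ has a surviving $\pi(x)$. For distinct $x,y\in U$, we can thus reach survivors from $x$ and from $y$ along recorded lengths at most $4d(x,y)$ each. These survivors are within $9d(x,y)$ of each other. If the recorded edges have stretch $s$ on the survivors, they have stretch at most $9s+8$ on $U$. The total stretch is $9^{O(\log n)}$. □

For $i\in\mathbb Z$, the *$i$-blocks* are the connected components of the graph $\{\tilde d\le M^{i-1}\}$. An $i$-block is *active* if its $\tilde d$-distance to its complement is at most $M^{i+2}$.

The blocks form a laminar family, so we can order $V$ to make every block an interval. Represent a singleton by its point, and any other block by the first point of its second maximal proper sub-block. The *window* $V_i$ consists of the representatives of the active $i$-blocks. Each $x\in V_i$ has weight $w_x$ equal to the size of its block. All of this is computed from $\tilde d$.

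**Lemma 4.2.** *The windows have the following properties.*

- *(a) Each point lies in at most six windows.*
- *(b) Each point is within $M^i/(4n)$ of the representative of its $i$-block, in both $d$ and $\widehat D$.*
- *(c) An inactive $i$-block is at $d$-distance more than $M^{i+1}$ from its complement.*

*Proof.* A point represents only its singleton and possibly the smallest block containing it and its predecessor. An active $i$-block is not an $i'$-block for any $i'\ge i+3$. This proves (a), for any outputs of the queries.

An $i$-block has $\tilde d$-diameter at most $nM^{i-1}$, and $d\le\widehat D\le\tilde d$. This gives (b). Part (c) follows from $\tilde d\le Md$. □

The next two sections make $O(\ell^3)$ calls on each nonempty window. Together with (a), this justifies the value of $H$.

## 5 DP MINIMUM SPANNING TREES AND SINGLE LINKAGE

For each window $V_i$ and each power of two $t\in[M^i,M^{i+1})$, we run a variant of Borůvka's algorithm. Start with the singletons of $V_i$ as *live* components. In each round, every live point queries the points of the other live components. Merge components along all answers of length at most $8t$, and retire every component that took part in no merge. Stop when at most one component is live.

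The number of live components at least halves in each round. So this uses $O(\ell^2)$ queries per window.

*Proof of Theorem 3, part 2.* When a component retires, no other live point is within $2t$ of it. Hence any two points of $V_i$ at $d$-distance at most $2t$ end in the same component. They are then joined by recorded edges of length at most $8t$.

Given $x\ne y$, choose a power of two $t$ with $t/2<d(x,y)\le t$, and choose $i$ with $M^i\le t<M^{i+1}$. If $x$ and $y$ lie in different $i$-blocks, both blocks are active by Lemma 4.2(c), and their representatives are within $2t$ by (b). Whether or not the blocks differ, passing through the representatives gives $u_{\widehat D}(x,y)\le8t\le16d(x,y)$.

Applying this to each step of a bottleneck path gives $u_{\widehat D}\le16u_d\le16(u_D+a)$.

For any metric $A$, we have $\mathrm{MST}(A)=\int_0^\infty(\kappa_A(t)-1)\,dt$, where $\kappa_A(t)$ counts the classes of the relation $u_A\le t$. So $\mathrm{MST}(\widehat D)\le16\,\mathrm{MST}(d)\le16(\mathrm{MST}(D)+na)$. □

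## 6 DP $k$-CLUSTERING

### 6.1 Upper Bound

On $\mathbb R^n$, the $\ell_z$ and $\ell_{z'}$ norms differ by a factor of at most $n^{|1/z-1/z'|}$. It therefore suffices to treat the $O(\ell)$ exponents $z\ge1$ for which $1/z$ is a positive multiple of $1/\lceil\log_2n\rceil$.

Fix such a $z$ and a nonempty window $V_i$, and take balls within $V_i$. For nonempty $C\subseteq V$, put
$$\mathrm{cost}(C)=\sum_{x\in V_i}w_x\,d(x,C)^z,\qquad\widehat{\mathrm{cost}}(C)=\sum_{x\in V_i}w_x\,\widehat D(x,C)^z.$$
We write $A\lesssim B$ if $A\le O(1)^zB$ with an absolute constant.

For a scale $R$, we use a form of the radii of Mettu & Plaxton (2003):
$$r_x^*=\min\{t: w(B(x,t))\,t^z\ge R^z\}\in[R/n,R].$$
Inclusion of balls gives $r^*_y\le r^*_x+d(x,y)$.

**Estimating the radii.** For each power of two $m\le n$, repeat the following $O(\ell)$ times. Put each $y\in V_i$ into a set $S$ independently with probability $1-(1-1/m)^{w_y}$, and let every point query $S$. The answer is $\infty$ if $S$ is empty. Let $\hat t_x(m)$ be the median length obtained by $x$.

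A set of weight below $m/4$ is hit with probability below $1/4$. A set of weight at least $m$ is hit with probability above $0.6$. By Chernoff bounds, except with probability $\beta/4$ over all windows, the following hold for all $x$ and $m$:

- $w(B(x,\hat t_x(m)))\ge m/4$ whenever $\hat t_x(m)$ is finite;
- $\hat t_x(m)\le4t$ whenever $w(B(x,t))\ge m$.

Let $r_x$ be $\min_m\max\{\hat t_x(m),(4/m)^{1/z}R\}$, rounded up to a power of two. Then
$$r_x^*\le r_x\le16r_x^*.\tag{4}$$
The lower bound follows from the first property. For the upper bound, use the second property with the largest power of two $m\le w(B(x,r_x^*))$. We abort if some $r_x$ lies outside $[R/n,16R]$.

**Algorithm 3.** Choosing centers at scale $R$

1. Start with $F=\emptyset$. For each value $t$ taken by the radii, in increasing order, extend $F$ by a net of $\{x:r_x=t\}$ with separation $20t$.
2. Let every point of $V_i$ query $F$. This gives *cells* $P_f=\{x:\pi(x)=f\}$, with $f\in P_f$.
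3. In every cell, draw $O(\ell)$ candidates with probability proportional to weight. Using $O(\ell)$ queries, let every point query each candidate of its own cell.
4. In every cell, keep the candidate with the least weighted sum of $z$-th powers of recorded lengths. Let $G_R$ be the set of kept candidates.

We run Algorithm 3 for every power of two $R\in[M^{i-1},M^{i+2}]$. For consecutive scales, each point of $G_{2R}$ also queries $G_R$. Over all $z$ and $R$, this is $O(\ell^3)$ calls per window.

For a cell $P$, let $E=\min_{g\in V}\sum_{x\in P}w_xd(x,g)^z$, attained at $g$. By Markov's inequality, a candidate $y$ has $w(P)d(y,g)^z\le2E$ with probability at least $1/2$. By Minkowski's inequality, its true cost is then at most $3^zE$, and its recorded cost is at most $12^zE$. Except with probability $\beta/4$, every cell of every run has such a candidate. We assume this below.

**Lemma 6.1.** *For every nonempty $C\subseteq V$,*
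$$R^z(|G_R|-|C|)\le\mathrm{cost}(C),\qquad\widehat{\mathrm{cost}}(G_R)\lesssim\mathrm{cost}(C)+R^z(|C|-|G_R|)_+ .$$

*Proof.* We have $|G_R|=|F|$. Step 1 gives $d(f,f')>20\max\{r_f,r_{f'}\}$ for distinct $f,f'\in F$, and $d(x,F)\le100r_x$ for all $x\in V_i$.

Call $f\in F$ *unserved* if $d(f,C)>2r_f$. The ball $B(f,r_f)$ then contributes at least $R^z$ to $\mathrm{cost}(C)$. These balls are disjoint, so at most $\mathrm{cost}(C)/R^z$ points of $F$ are unserved.

For unserved $f$, put $g_f=f$. *Match* every other $f$ to a center $g_f\in C$ within $2r_f$. By separation, the matched centers are distinct. The number $v$ of unmatched centers of $C$ therefore satisfies
$$0\le R^zv\le\mathrm{cost}(C)+R^z(|C|-|F|).\tag{5}$$
This proves the first claim.

By the guarantee for Steps 3 and 4, $\widehat{\mathrm{cost}}(G_R)\lesssim\sum_xw_xd(x,g_{\pi(x)})^z$. Fix $x$, let $f=\pi(x)$, and let $c$ be the center of $C$ nearest to $x$, with ties broken by index. There are three cases.

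- *$c$ is matched to $f$.* Then $d(x,g_f)=d(x,C)$.
- *$c$ is matched to some $f'\ne f$.* Since $d(x,f)\le4d(x,f')$, separation gives $20\max\{r_f,r_{f'}\}<5d(x,f')$. Hence $d(x,c)\ge d(x,f')-2r_{f'}\ge d(x,f')/2$. It follows that $d(x,g_f)\le4d(x,f')+2r_f\le9d(x,C)$.
- *$c$ is unmatched.* We have $d(x,f)\le400r_x$ and $r_f\le16(r_x^*+d(x,f))$. By (4), $d(x,g_f)=O(r_x^*)$.

To sum the last case, let $P$ be the nonempty set of points served by an unmatched center $c$, and let $E=\sum_{x\in P}w_xd(x,c)^z$. At least half the weight of $P$ lies within $(2E/w(P))^{1/z}$ of $c$. So every $x\in P$ satisfies
$$r_x^*\le d(x,c)+(2E/w(P))^{1/z}+(2R^z/w(P))^{1/z}.$$
Thus $\sum_{x\in P}w_x(r_x^*)^z\lesssim E+R^z$.

Altogether, $\widehat{\mathrm{cost}}(G_R)\lesssim\mathrm{cost}(C)+R^zv$, and (5) finishes the proof. □

To obtain the right number of centers, we combine two consecutive scales, following Jain & Vazirani (2001).

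**Lemma 6.2.** *If $\mathrm{cost}(C)^{1/z}\le2M^{i+1}$, then some $C'$ with $|C'|\le|C|$ has $\widehat{\mathrm{cost}}(C')\lesssim\mathrm{cost}(C)+M^{iz}$.*

*Proof.* Let $k=|C|$. At the largest scale, $R^z>\mathrm{cost}(C)$, so $|G_R|\le k$ by Lemma 6.1. If $|G_R|\le k$ also holds at the smallest scale, take that set as $C'$, since there $kR^z\le M^{iz}$.

Otherwise, some scale $R$ has $k_1=|G_{2R}|\le k<k_2=|G_R|$. Put $\theta=(k_2-k)/(k_2-k_1)$. Since $\theta(k-k_1)\le k_2-k$, Lemma 6.1 gives
$$\widehat{\mathrm{cost}}(G_R)\lesssim\mathrm{cost}(C),\qquad\theta\,\widehat{\mathrm{cost}}(G_{2R})\lesssim\mathrm{cost}(C)+R^z(k_2-k)\le2\,\mathrm{cost}(C).$$

Choose $k_1$ points of $G_R$ that include all answers to the query from $G_{2R}$. Add a uniformly random $k-k_1$ of the remaining $k_2-k_1$ points to form $C'$. Each point of $G_R$ is omitted with probability at most $\theta$.

If the $\widehat D$-nearest point of $G_R$ to $x$ is kept, then $\widehat D(x,C')=\widehat D(x,G_R)$. In any case, with $g$ the $\widehat D$-nearest point of $G_{2R}$ to $x$,
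$$\widehat D(x,C')\le\widehat D(x,g)+4d(g,G_R)\le5\widehat D(x,G_{2R})+4\widehat D(x,G_R).$$
Hence $\mathbb E\,\widehat{\mathrm{cost}}(C')\lesssim\widehat{\mathrm{cost}}(G_R)+\theta\,\widehat{\mathrm{cost}}(G_{2R})\lesssim\mathrm{cost}(C)$. □

*Proof of Theorem 3, part 3.* The case $k=n$ is trivial. Otherwise, let $C^*$ attain $o=\mathrm{opt}_{k,z}(d)>0$, and choose $i$ with $M^i\le o<M^{i+1}$.

Every point is within $o$ of $C^*$. By Lemma 4.2(c), each inactive $i$-block therefore contains a center of $C^*$, and the points of active blocks are served by the set $C$ of centers lying in active blocks.

By Lemma 4.2(b), moving all points to their representatives changes an $\ell_z$-cost by at most $M^i/4$. So $\mathrm{cost}(C)^{1/z}\le2o$. Take $C'$ from Lemma 6.2, or $C'=\emptyset$ if no block is active, and add the representative of each inactive block. This uses at most $k$ centers.

Applying Lemma 4.2(b) again, now in $\widehat D$, gives $\mathrm{opt}_{k,z}(\widehat D)=O(o+M^i)=O(o)$. Finally, $o\le\mathrm{opt}_{k,z}(D)+an^{1/z}$.

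The events used above do not depend on $k$ or $C^*$, and they fail with total probability at most $\beta/2+\beta/4+\beta/4$. □

### 6.2 A Lower Bound for Input Perturbation

A better analysis of the Gaussian release could not have given these clustering bounds.

**Theorem 4.** *Let $2\le k\le n/8$ and $1\le z<\infty$. Suppose an algorithm sees only the values $D_{xy}+Z_{xy}$ for $x<y$, with independent $Z_{xy}\sim\mathcal N(0,\sigma^2)$, and outputs a $k$-partition $\mathcal P$. Then some $D\in\mathcal M_n$ has $\mathrm{OPT}_{k,z}(D)=0$ and*
$$\mathbb E\,F_z(\mathcal P,D)\ge\frac n{16}\Big(\frac\sigma2\sqrt{k/n}\Big)^z .$$

Input perturbation uses $\sigma=\Omega(\rho\sqrt n/\varepsilon)$, so its error is $\Omega_z(n(\rho\sqrt k/\varepsilon)^z)$. The exponential-time Gaussian bounds of Anonymous (2027) for $k$-median and $k$-means are therefore tight for that mechanism, up to logarithms. The proof is in Appendix B.

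## 7 CONCLUSION

In every metric space, private nearest neighbors have polylogarithmic additive error at stretch above 3. Below 3, the worst-case error is polynomial. The upper bound leads to one efficient, purely private release that attains the optimal additive error for constant-factor $k$-clustering, up to logarithms, for all $k$ at once.

The guarantees are asymptotic, and the constants and logarithmic exponents are large. The release preserves the objectives in Theorem 3, but it may greatly overestimate individual distances. We leave open the exact logarithmic factors, the best approximation ratios for clustering, and an analogous result for strong coresets.

## A RELATED WORK

**Private computation on metric data.** The closest work is Anonymous (2027), which supplies our model, the benchmarks in Table 1, and the clustering lower bound that we match. Epasto et al. (2023) and Zou et al. (2026) treat clustering and spanning trees under distance-based privacy, using Euclidean coordinates. Hu et al. (2026) obtain error $O(n\log n/\varepsilon)$ for bipartite matching under metric privacy. A matching uses one distance per point, so hubs do not arise there.

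Gupta et al. (2010) study general metrics, but their metric is public and only the client set is private. Ghazi et al. (2022) trade stretch for additive error in the edge-weight model of Sealfon (2016). That model bounds the total change in the weights, whereas here $n-1$ distances may each change by $\rho$.

**Tools.** Charging individuals only for positive answers is due to Kaplan et al. (2021) and was refined by Cohen & Lyu (2023). Using one noisy threshold per point follows Dhulipala et al. (2023). The potential in Lemma 3.1 adapts the analysis of Grigoriadis & Khachiyan (1995) for skew-symmetric games, and no-regret play in zero-sum network games is studied by Cai & Daskalakis (2011). Removing the aspect ratio through a crude approximation is standard; see Har-Peled & Mendel (2006). Section 6 combines ideas of Mettu & Plaxton (2003) and Jain & Vazirani (2001).

To our knowledge, the new ingredient is the chain of geometrically growing samples in Algorithm 1, which spreads the influence of a hub without drifting away from it.

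## B PROOFS OF THE LOWER BOUNDS

Both proofs adapt instances from Anonymous (2027), namely the double star and the planted partition.

For approximate privacy we use fingerprinting, as in Bun et al. (2014). Tardos (2008) gives, for $N$ users and an error $\zeta$, a random binary codebook with $N$ rows and $O(N^2\log(N/\zeta))$ columns, together with an accusation rule. If any coalition computes a word from its own rows, then:

- each fixed user outside the coalition is accused with probability at most $\zeta$;
- with probability at most $\zeta$, the word agrees with every column that is constant on the coalition and yet no member is accused.

*Proof of Theorem 2.* Let $m=n-2$, and name the points $p,q,s_1,\dots,s_m$. For $v\in[0,1]^m$, put
$$D_v(p,s_j)=R+2Rv_j,\qquad D_v(q,s_j)=3R-2Rv_j,$$
and let all other distances between distinct points be $2R$.

Any choice of the distances $D(p,s_j)$ and $D(q,s_j)$ in $[R,3R]$ gives a metric. Moving first $p$ and then $q$ therefore connects $D_v$ to $D_{v'}$ in $2\lceil2R\|v-v'\|_\infty/\rho\rceil$ neighboring steps.

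Suppose that $A<\gamma R$. For a correct output, the word $y_j=\mathbf 1\{\pi(s_j)=q\}$ then equals $v_j$ wherever $v_j\in\{0,1\}$. We derive a contradiction for each kind of privacy.

**Pure privacy.** Take $R=\frac\rho2\lfloor m/(4\varepsilon)\rfloor$. By group privacy, on input $D_0$ each word $v\in\{0,1\}^m$ is produced with probability at least $\frac23e^{-m/2}$. These $2^m$ probabilities sum to more than 1 for large $m$.

**Approximate privacy.** Take a code with $N=\Theta(\sqrt{m/\log m})$ users, error $\zeta=1/(100N)$, and at most $m$ columns, padded with zeros. Let $v$ be the vector of column averages, and take $R=\frac\rho2N\lfloor1/\varepsilon\rfloor$.

Changing one row takes at most $2\lfloor1/\varepsilon\rfloor$ neighboring steps. So the map from the codebook to $y$ is $(2,15/n)$-DP with respect to rows.

With all users as the coalition, someone is accused with probability at least $2/3-\zeta\ge1/2$. Hence some fixed user is accused with probability at least $1/(2N)$. If we replace that user's row by zeros before computing $y$, the user is outside the coalition and is accused with probability at most $\zeta$. Thus $1/(2N)\le e^2/(100N)+15/n$, which is false for large $n$. □

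*Proof of Theorem 4.* Let $R=\frac\sigma2\sqrt{k/n}$. Draw independent uniform labels $\theta_x\in[k]$, and set $D(x,y)=R\cdot\mathbf 1\{\theta_x\ne\theta_y\}$. Then $\mathrm{OPT}_{k,z}(D)=0$.

Fix $x$ and all labels other than $\theta_x$. Let $P_j$ be the law of the observation when $\theta_x=j$. Let $P_0$ be its law when all distances from $x$ equal $R$. If $N_j$ other points have label $j$, then $\mathrm{KL}(P_j\|P_0)=N_jR^2/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, any guess of $\theta_x$ from the observation and the other labels is correct with probability at most
$$\frac1k+\frac1k\sum_{j=1}^k\mathrm{TV}(P_j,P_0)\le\frac1k+\sqrt{\frac{nR^2}{4k\sigma^2}}\le\frac34 .$$

Order each part of $\mathcal P$ cyclically by index, and guess that $\theta_x$ equals the label of the successor of $x$. For a singleton part, guess 1. In a larger part, a wrong guess requires that $x$ or its successor have a label different from that of the part's best center. Each such point costs $R^z$ and accounts for at most two wrong guesses.

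So there are at most $2F_z(\mathcal P,D)/R^z+k$ wrong guesses, while their expected number is at least $n/4$. Since $k\le n/8$, we get $\mathbb E\,F_z(\mathcal P,D)\ge nR^z/16$. Some fixed labeling attains this bound. □
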